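# Compressed Amnesic Probabilistic Automata or How to Learn without Decompressing and Predict in Real Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probabilistic Suffix Trees (*PST*s) are Markov models of variable memory length, used among other things to classify biological sequences. Apostolico and Bejerano showed how to learn such a model from a string of length $n$ in $O(n)$ time and space, and how to score a query in linear time. Repetitive training data, however, can be described in far fewer than $n$ words. The compressed models proposed so far take at least linear time to learn, and their size can be linear even when the data compress exponentially. Let $z$ be the size of the Lempel–Ziv parse of the training string, $\delta\le z$ its substring complexity, and $\rho=O(\delta\log^2 n)$ the number of runs in the Burrows–Wheeler transform of its reverse. For a fixed alphabet and any fixed $\varepsilon>0$, this paper gives an automaton that reproduces the PST exactly, with the following bounds for every memory length:

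- **Its size is $O(\min\{n,\ \delta\log(2n/\delta)+\rho\log^{\varepsilon}n\})$ words.**
- **It is learned in $O(n)$ time from the string or, for any fixed significance ratio, in $O(z\,\mathrm{polylog}\,n)$ time from the parse.**
- **It predicts on-line, in $O(1)$ worst-case time per symbol.**

The learning bound rests on a combinatorial fact: a PST may have exponentially more than $z$ nodes, but for a fixed ratio it has only $O(z\,\mathrm{polylog}\,n)$ leaves. On an explicit family of strings, the size bound is optimal up to the factor $\log^\varepsilon n$.

**Key words:** probabilistic suffix trees, variable memory Markov models, compressed computation, Burrows–Wheeler transform, real-time prediction.

## 1. INTRODUCTION

A Markov model of variable memory predicts the next symbol of a sequence from a suffix of the past, and lets the data decide how long that suffix should be. The PSTs of Ron *et al.* (1996), applied to protein families by Bejerano and Yona (1999), retain a suffix when it predicts markedly differently from the next shorter one. Apostolico and Bejerano (2000, Theorems 2.5 and 3.2) proved that an automaton containing the PST can be learned in linear time and space, and that it scores $m$ symbols in $O(m)$ total time. Their full proof of the latter bound reads the query backward; a left-to-right method, which preprocesses the query, is sketched.

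Subsequent work made these models smaller and their construction faster in practice (Schulz *et al.*, 2008; Lin *et al.*, 2012; Gustafsson *et al.*, 2021). Compressed suffix trees were put to similar use in language modeling (Shareghi *et al.*, 2016). The work closest to the present one is that of Cunial *et al.* (2019). They support many selection criteria in $O(n)$ bits for a fixed alphabet. On repetitive data they reduce the space further, by means of a run-length Burrows–Wheeler transform (BWT) and tree topologies pruned to the maximal repeats. Their learning still takes at least linear time, and a string with a parse of logarithmic size may have linearly many maximal repeats.

General compressed indexes (Gagie *et al.*, 2020; Kempa and Kociumaka, 2023) always stay within a polylogarithmic factor of $z$. But they take logarithmic or polylogarithmic time per navigation step, and they leave open which of the $\Theta(n)$ candidate contexts belong in the model. Recently, Kosoy (2026) and Avnery (2026) have studied on-line prediction in compressed space. Their predictors take a vote on the current Lempel–Ziv phrase and do not compute the PST distribution.

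This paper obtains compressed learning time, compressed size and constant time per prediction together, with no change to the model (Theorems 2.8 and 3.3). To our knowledge, no earlier algorithm learns a PST in compressed time, and no earlier representation of size $O(z\,\mathrm{polylog}\,n)$ scores every query in linear time. The bounds are never worse than those of Apostolico and Bejerano. Section 5 gives strings on which they are exponentially better than both those and the ones based on maximal repeats. On incompressible strings, representations in $O(n)$ bits remain smaller than ours.

The setting is that of Apostolico and Bejerano (2000). The alphabet $\Sigma$ is fixed, the training set is one string $x=x_1\ldots x_n$ with $n\ge2$, and $\lambda$ is the empty word. For a nonempty word $s$, let $\chi_s$ be its number of occurrences in $x$, and let $\mathit{suffix}(s)$ be $s$ without its first symbol. Put

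$$\chi_{s*}=\sum_{\sigma\in\Sigma}\chi_{s\sigma},\qquad \tilde P(\sigma|s)=\frac{\chi_{s\sigma}}{\chi_{s*}},\qquad \tilde P(s)=\frac{\chi_s}{n-|s|+1},$$

where the first two definitions also apply to $s=\lambda$. A PST is identified with the set $\mathcal T$ of its words, which is closed under taking suffixes. The *context* $\mathrm{ctx}(y)$ of a history $y$ is the longest suffix of $y$ in $\mathcal T$. With a smoothing parameter $\gamma_{min}$, the probability assigned to $\sigma$ after $y$ is

$$\tilde P(\sigma\,|\,\mathrm{ctx}(y))\,(1-|\Sigma|\gamma_{min})+\gamma_{min}.\tag{1}$$

We write $z$ for the number of phrases in the LZ77 parse of $x$. The substring complexity is $\delta=\max_\ell d_\ell/\ell$, where $d_\ell$ counts the distinct substrings of length $\ell$. The BWTs of the reverse $x^R$ and of $x$ have $\rho$ and $\rho'$ runs, respectively. It is known (Kociumaka *et al.*, 2023; Kempa and Kociumaka, 2020) that

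$$\delta\le z=O(\delta\log(2n/\delta)),\qquad \rho,\rho'=O(\delta\log^2n).\tag{2}$$

All algorithms are deterministic and run on a RAM with words of $\Theta(\log n)$ bits. Space is counted in words, and numerical parameters are ratios of $O(\log n)$-bit integers. The notation $\tilde O$ hides factors polylogarithmic in $n$. Constants may depend on $|\Sigma|$ and on a fixed $\varepsilon\in(0,1]$. By an *automaton* we mean a read-only data structure together with a procedure that updates a state on each query symbol. Our state, scratch memory included, takes $\tilde O(1)$ words.

## 2. LEARNING AUTOMATA IN COMPRESSED TIME

The PST learning algorithm, as given by Apostolico and Bejerano (2000, Section 2), has parameters $L\ge1$, $P_{min}\in[0,1]$, $r>1$, $\alpha$ and $\gamma_{min}$, with $(1+\alpha)\gamma_{min}>0$. Its output can be described as follows.

1. A word $s\in\Sigma^*$ is *admissible* if $|s|\le L$ and $\tilde P(u)\ge P_{min}$ for every nonempty suffix $u$ of $s$. The nonempty admissible words are those that the algorithm examines.
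2. A nonempty word $s$ is *significant* if $\chi_{s*}>0$ and some $\sigma\in\Sigma$ satisfies
$$\tilde P(\sigma|s)\ge(1+\alpha)\gamma_{min}\qquad\text{and}\qquad \frac{\tilde P(\sigma|s)}{\tilde P(\sigma|\mathit{suffix}(s))}\notin(1/r,\ r).$$
3. A word is *selected* if it is admissible and significant. The tree $\mathcal T$ consists of $\lambda$ and all suffixes of selected words.

The tree itself may be too large to write down. We first show that the significant words are few and can be listed quickly. We then build a structure from which the rest of $\mathcal T$ can be recovered as a query requires it.

### 2.1. Finding the significant words

In this subsection we prove the following lemma. A word is listed by giving one of its occurrences.

**Lemma 2.1.** *There are $O((\rho+\rho')\log_r n)$ significant words. They can be listed from the LZ77 parse of $x$ in $\tilde O(z(1+\log_r n))$ time.*

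We need some notation. Let $X_t=\#x_1\ldots x_t$ for $0\le t\le n$, where $\#$ is a new smallest symbol. Sort these strings by comparing them from right to left, and number the resulting *rows* $0,\ldots,n$. Let $\mathrm{row}(t)$ be the row of $X_t$, and let $\mathrm{pos}$ be the inverse map. A *suffix of row $i$* is a suffix of $X_{\mathrm{pos}(i)}$. The rows having suffix $w$ form an interval $I(w)$, whose size is $\chi_w$ for $w\in\Sigma^+$.

Let $B[i]=x_{\mathrm{pos}(i)+1}$, where $x_{n+1}$ is a new end marker. Then $B$ is the BWT of $x^R$, and it consists of $\rho$ maximal runs of equal symbols. Row $i$ is a *$\sigma$-row* if $B[i]=\sigma$. It is a *boundary row* if it is the first or the last row of its run. The same table built for $x^R$ in place of $x$ is called the *mirror table*; it has $\rho'$ runs.

Define the permutation $\Phi$ by $\Phi(\mathrm{row}(t))=\mathrm{row}(t+1)$ for $t<n$ and $\Phi(\mathrm{row}(n))=0$. For $\sigma\in\Sigma$, it maps the $\sigma$-rows of $I(w)$ onto $I(w\sigma)$ and preserves their order (Ferragina and Manzini, 2005). In particular, $\Phi$ is a translation on every run.

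**Fact 2.2.** *The following can be built from the LZ77 parse of $x$ in $\tilde O(z)$ time.*

*(i) An index of $O(\delta\log(2n/\delta))$ words that returns $\mathrm{row}(t)$, $\mathrm{pos}(i)$, $x_t$, or the length of the longest common suffix of two rows, each in $\tilde O(1)$ time. The same holds for the mirror table.*

*(ii) A structure that returns in $\tilde O(1)$ time the smallest period of a given substring of $x$, provided that this period is at most half the length of the substring.*

Part (i) is due to Kempa and Kociumaka (2023, Theorems 1.1, 5.24 and 5.25), applied to $x^R\#$ and to $x\#$. To obtain the parse of the reverse, convert the given parse to a straight-line grammar of size $\tilde O(z)$ (Rytter, 2003; Gawrychowski, 2011) and reverse its rules. The grammar yields an LZ77-like parse, which Proposition 2.3 of Kempa and Kociumaka (2023) makes greedy. Each step takes $\tilde O(z)$ time. Part (ii) is Theorem 6.7 of Kempa and Kociumaka (2020).

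The index gives $B$, $\Phi$ and $\Phi^{-1}$. By binary search it also gives $I(w)$ for any specified suffix $w$ of a row. Rows $i<j$ lie in one run exactly when $B[i]=B[j]$ and $\Phi(j)-\Phi(i)=j-i$. Binary search therefore finds all runs of both tables, in $\tilde O(z)$ time by (2).

For constant-time steps we use the move structure of Nishimoto and Tabei (2021), which cuts the runs into *pieces*. A *handle* is a row together with the piece that contains it. The *record* of a word $w$ with $I(w)\neq\emptyset$ consists of $|w|$ and the handles of the two ends of $I(w)$. We recall their argument in order to account for the construction time.

**Fact 2.3.** *There is a table of $O(\rho)$ pieces that supports the following in constant time.*

*(i) From the handle of $i$, find $B[i]$, the run of $i$, and the handle of $\Phi(i)$.*

*(ii) From the record of $w$, find the number of $\sigma$-rows in $I(w)$ for each $\sigma\in\Sigma$ and, if it is positive, the record of $w\sigma$.*

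*The table is built in $O(n)$ time from the arrays $B$ and $\Phi$, or in $\tilde O(\rho)$ time from the index.*

**Proof.** Cut the runs at all multiples of $\lceil(n+1)/\rho\rceil$, obtaining at most $2\rho$ pieces. Let $c_J$ be the number of first rows of pieces that lie in the image $\Phi(J)$ of piece $J$. While some $c_J\ge4$, cut $J$ just before the preimage of the third such row. Dividing the image lowers $\sum_J\max(0,c_J-2)$ by two, and the new first row raises it by at most one. Hence at most $2\rho$ cuts occur. After a cut, only the two new images and the image containing the new first row need to be examined again. This costs $O(n/\rho)$ time with arrays, or $\tilde O(1)$ time with search trees.

Each piece stores its first row, its symbol, its run, and the handle of the image of its first row. For each $\sigma$ it also stores the number of preceding $\sigma$-rows and the nearest $\sigma$-piece on either side. An image meets at most four pieces, which gives (i). The stored counts give the number of $\sigma$-rows in $I(w)$. The pointers give the first and last of these rows, and their images are the ends of $I(w\sigma)$. ■

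For $w\in\Sigma^*$, the number in (ii) is $\chi_{w\sigma}$. Thus the significance of $s$ is decided in constant time from the records of $s$ and $\mathit{suffix}(s)$.

For a nonincreasing sequence of integers $f(0),f(1),\ldots$ in $[0,n]$, call $\ell\ge1$ a *drop* if $1\le f(\ell)\le f(\ell-1)/r$. There are at most $\log_r n$ drops. The next fact ties every significant word to a drop at a boundary row of one of the two tables. The argument is related to the charging of run boundaries to light edges in Kempa and Kociumaka (2020).

**Fact 2.4.** *Let $s$ be significant and $w=\mathit{suffix}(s)$. Then one of the following holds.*

*(a) The word $s$ is a suffix of a boundary row, and either $1\le\chi_{s*}\le\chi_{w*}/r$, or $1\le\chi_{s\sigma}\le\chi_{w\sigma}/r$ for some $\sigma\in\Sigma$.*

*(b) For some $\sigma\in\Sigma$, the reverse of $w\sigma$ is a suffix of a boundary row of the mirror table, and $1\le\chi_{w\sigma}\le\chi_{w*}/r$.*

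**Proof.** Let $\sigma$ witness the significance of $s$. Then $\chi_{s\sigma}\ge1$, and the ratio under test is

$$\frac{\chi_{s\sigma}}{\chi_{w\sigma}}\cdot\frac{\chi_{w*}}{\chi_{s*}}.$$

The first factor is at most 1 and the second is at least 1. If the product is at least $r$, so is the second factor. If the product is at most $1/r$, so is the first. Hence (a) holds whenever $I(s)$ contains a boundary row.

Suppose that it contains none. Then $I(s)$ and its two adjacent rows lie in one run, whose symbol must be $\sigma$. So $\tilde P(\sigma|s)=1$, and significance forces $\tilde P(\sigma|w)\le1/r$. This is the inequality in (b).

It also follows that $I(w)$ properly contains $I(s)$, and so contains one of the two adjacent rows. That row ends with $w$, does not end with $s$, and is a $\sigma$-row. Thus $w\sigma$ has two occurrences preceded by different symbols, where the beginning of $x$ counts as a symbol. The interval of $(w\sigma)^R$ in the mirror table therefore meets two runs, and contains a boundary row. ■

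We can now count. Fix a boundary row and let $u_\ell$ be its suffix of length $\ell$, stopping short of $\#$. A word of type (a) on this row is a drop of one of the $|\Sigma|+1$ sequences $\chi_{u_\ell*}$ and $\chi_{u_\ell\sigma}$. So there are at most $2\rho(|\Sigma|+1)\log_r n$ words of type (a).

A boundary row of the mirror table specifies a suffix of $x$. Let $f(\ell)$ count the occurrences of the length-$\ell$ prefix of that suffix, with $f(0)=n$. In case (b) we have $\chi_{w*}\le f(|w|)$, so $|w\sigma|$ is a drop of one such sequence. The drop determines $w$, and $s$ is one of its $|\Sigma|$ left extensions. So there are at most $2\rho'|\Sigma|\log_r n$ words of type (b).

It remains to list these candidates. Every value of every sequence above is available in $\tilde O(1)$ time. Given a sequence $f$, put $\ell_0=0$, and find by binary search the least $\ell_{i+1}>\ell_i$ with $f(\ell_{i+1})\le f(\ell_i)/r$. Stop when there is none, or when the value zero is reached. This takes at most $1+\log_r n$ searches. Every drop $\ell$ is found, because if $\ell_i<\ell$, then $f(\ell)\le f(\ell-1)/r\le f(\ell_i)/r$, and hence $\ell_{i+1}\le\ell$.

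In case (b) the search supplies an occurrence of $w$, and hence $I(w)$. The left extensions of $w$ divide $I(w)$ into at most $|\Sigma|+1$ intervals. Each is obtained from the suffix of length $|w|+1$ of the first row not yet covered. Finally, we test each candidate over $\Sigma$ for significance and remove duplicates by sorting their records. In view of (2), Lemma 2.1 is proved. ■

### 2.2. Building the compressed automaton

The automaton will store contexts only for boundary rows. To handle any other row, it must know how that row compares with the two ends of its run.

For distinct rows $i,j$, let $w$ be their longest common suffix, and let $\hat w$ be the suffix of row $i$ of length $|w|+1$. The word $\hat w$ exists because $w$ cannot contain $\#$. Define $\mathrm{fork}(i,j)$ to be the pair of records of $w$ and $\hat w$, and call $|w|$ its *depth*. Let $\mathrm{fork}(i,i)$ be a special value of infinite depth.

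**Fact 2.5.** *(i) Let $j$ lie between $i$ and $l$, possibly equal to either. Then $\mathrm{fork}(i,l)$ equals $\mathrm{fork}(j,l)$ if the latter is strictly shallower than $\mathrm{fork}(i,j)$, and equals $\mathrm{fork}(i,j)$ otherwise.*

*(ii) If $B[i]=B[j]=\sigma\in\Sigma$, then $\mathrm{fork}(\Phi(i),\Phi(j))$ is obtained from $\mathrm{fork}(i,j)$ and $\sigma$ in constant time.*

**Proof.** Both claims are immediate when two of the rows coincide. For (i), the rows are sorted, so the depth of $\mathrm{fork}(i,l)$ is the minimum of the other two depths. If $\mathrm{fork}(i,j)$ attains the minimum, it consists of the required suffixes of row $i$. Otherwise rows $i$ and $j$ share both words of $\mathrm{fork}(j,l)$. For (ii), append $\sigma$ to both words by Fact 2.3. ■

If $\mathrm{row}(t)$ lies in the run $[a,b]$, put

$$\mathrm{Up}(t)=\mathrm{fork}(\mathrm{row}(t),a),\qquad \mathrm{Down}(t)=\mathrm{fork}(\mathrm{row}(t),b).$$

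We describe a representation of Up. The representation of Down is symmetric, and the automaton holds both.

Let $\Gamma$ be the set of positions of boundary rows, so that $|\Gamma|\le2\rho$ and $0\in\Gamma$. The next lemma adapts the device of Gagie *et al.* (2020) of following rows under $\Phi$ until they reach a boundary.

**Lemma 2.6.** *Every nonempty range $[t,t+\ell)\subseteq[0,n]$ has a* guide*: a range $[t',t'+\ell)\subseteq[0,n]$ that meets $\Gamma$ and such that, for $0\le j<\ell$, the row $\mathrm{row}(t'+j)$ lies in the same run as $\mathrm{row}(t+j)$ and not after it. From the handle of $\mathrm{row}(t)$, a guide is found in $O(\ell)$ time and one evaluation of $\mathrm{pos}$.*

**Proof.** Follow $\Phi$ through the range, and find the least distance $\Delta$ from any $\mathrm{row}(t+j)$ to the first row of its run. If $\Delta=0$, take $t'=t$.

Otherwise put $g_j=\mathrm{row}(t+j)-\Delta$. This row lies in the same run as $\mathrm{row}(t+j)$. The run has at least two rows, so its symbol is not the end marker. Since $\Phi$ translates runs, $\Phi(g_j)=g_{j+1}$ for $j<\ell-1$. Hence $g_j=\mathrm{row}(t'+j)$ with $t'=\mathrm{pos}(g_0)$. Where the minimum is attained, $g_j$ is a boundary row. ■

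By Fact 2.5(i), $\mathrm{Up}(t+j)$ is determined by $\mathrm{Up}(t'+j)$ and the fork between the two rows. By Fact 2.5(ii), that fork can be carried along the whole range. So one stored fork reduces a range of any length to a range near $\Gamma$. We apply this reduction on a constant number of scales. The layout of blocks resembles that used for text extraction around string attractors (Kempa and Prezza, 2018).

Fix a constant $c\ge1$ such that the index of Fact 2.2(i) is built in $O(z\log^c n)$ time and, together with the pieces, yields any row, position, handle or fork in $O(\log^c n)$ time. Put

$$k=\max\{2,\lceil\log^\varepsilon n\rceil\},\qquad H=\lceil c/\varepsilon\rceil,\qquad K=k^H.$$

Thus $H=O(1)$ and $\log^c n\le K=\tilde O(1)$.

For $0\le h\le H$, the *blocks of level $h$* are the nonempty ranges $[ik^h,(i+1)k^h)\cap[0,n]$. Each has the guide constructed in Lemma 2.6. A block of level $h<H$ is *kept* if one of its positions is within distance $2k^{h+1}$ of $\Gamma$. On level $H$, all blocks are kept if $z\log^c n>n$, and none otherwise. Note that the guide of any block of level $h\ge1$ is covered by kept blocks of level $h-1$, since it meets $\Gamma$ and has length at most $k^h$.

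The *cursor of level $h$ at $t$* consists of $t$, the handle of $\mathrm{row}(t)$, a pointer to the level-$h$ block of $t$ if that block is kept, and the following:

- if $h=0$, the value $\mathrm{Up}(t)$;
- if $h\ge1$, the value $\mathrm{fork}(\mathrm{row}(t),\mathrm{row}(t'))$ and the cursor of level $h-1$ at $t'$, where $t'$ is the position corresponding to $t$ in the guide of its block.

A cursor takes $O(h+1)$ words. Every kept block stores the cursor at its first position, and a link to the next block of its level if that block is kept.

**Lemma 2.7.** *From the cursor of level $h$ at $t$, one obtains $\mathrm{Up}(t)$ in $O(h+1)$ time. In the same time one obtains the cursor at $t+1$, provided that $t$ and $t+1$ lie in one block or in two kept blocks.*

**Proof.** Use induction on $h$. On level 0, the value is stored and the next cursor is reached by the link. For $h\ge1$, obtain $\mathrm{Up}(t')$ from the inner cursor and apply Fact 2.5(i).

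To enter a new block, follow the link and copy the stored cursor. To advance within a block, update the handle by Fact 2.3, update the fork by Fact 2.5(ii), and advance the inner cursor. The last step is allowed because $t'$ and $t'+1$ both lie in the guide, and hence in kept blocks of level $h-1$. ■

Once level $h-1$ is stored, the first cursor of any block of level $h$ can be computed with the index in time

$$O(\log^c n+k^h).\tag{3}$$

To do so, find the handle of the row of its first position, then its guide, then the required fork. Locate by binary search the level-$(h-1)$ block in which the guide begins, and advance the cursor stored there fewer than $k^{h-1}$ times.

Write $\mathrm{ctx}(i)$ for the longest suffix of row $i$ in $\mathcal T$. The automaton $\mathcal A$ has the following parts.

1. **Pieces:** the table of Fact 2.3.
2. **Contexts:** the record of $\mathrm{ctx}(e)$ for every boundary row $e$.
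3. **Jumps:** for every run $[a,b]$ and every $\sigma\in\Sigma$ other than its symbol, the nearest $\sigma$-rows $e^-<a$ and $e^+>b$, where they exist, with $\mathrm{fork}(a,e^-)$ and $\mathrm{fork}(b,e^+)$. Both are boundary rows.
4. **Cursors:** the kept blocks and, with each boundary row $e$, the cursor of level $H-1$ at $\mathrm{pos}(e)$.
5. **Index:** the index of Fact 2.2(i), included only if $z\log^c n\le n$.

Section 3 shows that these parts reproduce the PST. Their cost is as follows.

**Theorem 2.8.** *For every choice of the PST parameters, the automaton $\mathcal A$ occupies*

$$O(\min\{n,\ \delta\log(2n/\delta)+\rho\log^\varepsilon n\})$$

*words. It can be learned from $x$ in $O(n)$ time, and from the LZ77 parse of $x$ in $\tilde O(z(1+\log_r n))$ time and space.*

**Proof.** *Size.* Parts 1–3 and the cursors of the boundary rows take $O(\rho)$ words. On a level below $H$, each position of $\Gamma$ causes $O(k)$ blocks to be kept, and there are at most $n+1$ blocks in all. These levels therefore take $O(\min\{n,\rho k\})$ words. If level $H$ is kept, it has $O(n/K+1)=O(z)$ blocks. Otherwise the index is stored. By (2), either alternative takes $O(\delta\log(2n/\delta))$ words, which is $O(n)$.

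*Learning from the parse.* Build the structures of Facts 2.2 and 2.3. Part 3 requires $O(\rho)$ forks. Part 4 is built level by level, at a cost of $\tilde O(1)$ per cursor, by (3) and Lemma 2.7. All this takes $\tilde O(z)$ time.

For Part 2, list the significant words by Lemma 2.1. If $s$ is significant, then $I(s)$ is a nonempty proper subset of $I(\mathit{suffix}(s))$. So $\mathit{suffix}(s)$ is empty or occurs at least twice, and Theorem 4.2 below decides its admissibility in $\tilde O(1)$ time. Checking $|s|$ and $\tilde P(s)$ then tells whether $s$ is selected.

Represent each selected word $s$ by its length and one row $i_s\in I(s)$. A nonempty word $w$ lies in $\mathcal T$ exactly when some selected $s$ has $i_s\in I(w)$ and $|s|\ge|w|$. After sorting by $i_s$, this is a range maximum query. Since $\mathcal T$ is closed under suffixes, binary search on the length finds $\mathrm{ctx}(e)$ in $\tilde O(1)$ time for each boundary row $e$.

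*Learning from the string.* In linear time, compute the parse (Rodeh *et al.*, 1981) and the suffix tree of $x^R\#$ (McCreight, 1976), and prepare the tree for constant-time lowest common ancestor queries (Bender and Farach-Colton, 2000). The leaves of the tree are the rows, and each root-to-leaf path spells the suffixes of a row in reverse. Tabulate row, pos, $B$, $\Phi$, the pieces and all handles, and label each node with its interval. A fork is now read in constant time from a lowest common ancestor and one of its children. This gives Parts 1 and 3.

On each level, the guides are found in $O(n)$ total time. After completing a level, sweep through its kept blocks and tabulate the cursors by position, so that the next level can copy them. This gives Part 4. Part 5 is built only when its cost $O(z\log^c n)$ is $O(n)$.

It remains to compute Part 2. A significant word has a different interval from its suffix, so it is the topmost word on an edge of the tree. Along an edge, $\chi_s$ is constant while $P_{min}(n-|s|+1)$ does not increase. Hence a topmost word over $\Sigma$ is admissible exactly when its length is at most $L$ and the topmost words of all edges on its path meet the threshold $P_{min}$. One top-down pass thus finds the selected words. One bottom-up pass then marks the nodes that have a selected word on an edge below them.

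The context of a node is its own word if the node is marked or is the root. Otherwise it is the topmost word of the entering edge if that word is selected, and the context of the parent if not. A last top-down pass gives the contexts of all leaves. ■

## 3. IMPLEMENTING REAL-TIME PREDICTORS

The predictor keeps a position of $x$ at which the longest possible suffix of the history ends. If the next query symbol continues that occurrence, the position advances by one. Otherwise it jumps to a position in $\Gamma$. We first show that Up and Down remain available under both moves.

**Lemma 3.1.** *Using $\mathcal A$ and $\tilde O(1)$ words of state, one can maintain a position $t$ under two operations:* restart *at the position of a given boundary row, and* step *from $t<n$ to $t+1$. Each operation takes constant worst-case time and reports the handle of $\mathrm{row}(t)$, $\mathrm{Up}(t)$ and $\mathrm{Down}(t)$.*

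**Proof.** We treat Up; a second copy of the procedure treats Down. On a restart at $t_0\in\Gamma$, copy the stored cursor of level $H-1$. Let $t_1$ be the least multiple of $K$ with $t_1\ge t_0+K$. All positions in $[t_0,t_1)\cap[0,n]$ are within distance $2K$ of $\Gamma$, and so lie in kept blocks of level $H-1$. By Lemma 2.7, the copied cursor serves all of them.

From $t_1$ onward we use cursors of level $H$. Lemma 2.7 handles the steps within a block. If the blocks of level $H$ are kept, their first cursors are read from an array.

Otherwise the index is present, and by (3) the first cursor of a block can be computed in $O(K)$ time. For a block beginning at $t\ge t_1$, spread this computation evenly over the $K$ steps leading from $t-K$ to $t$. These steps all follow the restart, because $t-K\ge t_0$. The computation depends only on $x$ and $t$, so it needs no future query symbols. It adds $O(1)$ work to each step and uses $\tilde O(1)$ scratch words. A new restart simply abandons it. ■

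The two forks suffice to recover the context of any row.

**Lemma 3.2.** *Let $p=\mathrm{row}(t)$. From $t$, the handle of $p$, $\mathrm{Up}(t)$ and $\mathrm{Down}(t)$, the record of $\mathrm{ctx}(p)$ is found in constant time.*

**Proof.** Let $[a,b]$ be the run of $p$. If $p$ is a boundary row, the answer is stored, so assume $a<p<b$. Let $w_a$ and $w_b$ be the longest suffixes that $p$ shares with $a$ and with $b$. These are the first words of the two forks.

Since $\mathcal T$ is closed under suffixes, the shorter of $w_a$ and $\mathrm{ctx}(a)$ is the longest suffix of $w_a$ in $\mathcal T$. The same holds for $b$. Let $u$ be the longer of the two results, and let $(w,\hat w)$ be the words of the deeper fork. Then $u$ is the longest suffix of $w$ in $\mathcal T$.

The interval $I(\hat w)$ contains $p$ but neither $a$ nor $b$, so it lies inside the run. Consider any word $s$ having $\hat w$ as a proper suffix. All rows of $I(\mathit{suffix}(s))$ carry the same symbol. Therefore $s$ either does not occur or has the same conditional distribution as $\mathit{suffix}(s)$, and it is not significant. It follows that no such $s$ lies in $\mathcal T$, and that $\hat w\in\mathcal T$ exactly when $\hat w$ is selected. Thus $\mathrm{ctx}(p)$ is $\hat w$ if $\hat w$ is selected, and $u$ otherwise.

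If $|u|<|w|$, then $w\notin\mathcal T$, so $\hat w$ is not selected. If $|u|=|w|$, then $w$ lies in $\mathcal T$ and is admissible. In this case $\hat w$ is selected exactly when $|\hat w|\le\min\{L,t\}$, $\tilde P(\hat w)\ge P_{min}$, and $\hat w$ is significant. Here the bound $t$ excludes the symbol $\#$. All three conditions are decided from the records of $w$ and $\hat w$. ■

The jump used in the next proof is the one employed for matching statistics by Bannai *et al.* (2020) and Boucher *et al.* (2021). The forks let us perform it in constant time and retain the whole interval of the match.

**Theorem 3.3.** *The automaton $\mathcal A$ reads a query from left to right in constant worst-case time per symbol. After each prefix $y$, it reports the length of $\mathrm{ctx}(y)$ and the counts $\chi_{\mathrm{ctx}(y)\sigma}$ for all $\sigma\in\Sigma$, and hence the exact PST distribution (1).*

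**Proof.** Let $M(y)$ be the longest suffix of $y$ that occurs in $x$. We maintain the record of $M=M(y)$ and, by Lemma 3.1, a position $t$ such that $M$ is a suffix of the row $p=\mathrm{row}(t)$. Initially $M=\lambda$ and $t=0$.

Every word of $\mathcal T$ occurs in $x$, so $\mathrm{ctx}(y)$ is the longest suffix of $M$ in $\mathcal T$. This is the shorter of $M$ and $\mathrm{ctx}(p)$. Lemma 3.2 therefore gives its record, and Fact 2.3 gives the counts.

Let $\sigma$ be the next symbol. There are three cases.

1. *The symbol $\sigma$ does not occur in $x$.* Then $M(y\sigma)=\lambda$, and $t$ need not change.

2. *$B[p]=\sigma$.* Then $M(y\sigma)=M\sigma$. Extend the record and make one step.

3. *The symbol $\sigma$ occurs in $x$, but $B[p]\ne\sigma$.* Let $[a,b]$ be the run of $p$. At least one of the stored rows $e^-,e^+$ exists. By Fact 2.5(i), $\mathrm{Up}(t)$ and $\mathrm{fork}(a,e^-)$ give $\mathrm{fork}(p,e^-)$, while $\mathrm{Down}(t)$ and $\mathrm{fork}(b,e^+)$ give $\mathrm{fork}(p,e^+)$. Among the rows that exist, let $e$ be one with the deeper fork, and let $v$ be the first word of that fork. Because the rows are sorted, $v$ is the longest suffix that $p$ shares with any $\sigma$-row.

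   For a suffix $u$ of $y$, the word $u\sigma$ occurs in $x$ exactly when $u$ is a suffix of a $\sigma$-row. Any such $u$ is a suffix of $M$, and hence of row $p$. The longest such $u$ is therefore the shorter of $M$ and $v$, and it is a suffix of row $e$. Extend its record by $\sigma$ to obtain that of $M(y\sigma)$. Then restart at $\mathrm{pos}(e)$ and make one step.

Each case restores the invariant in constant time. ■

## 4. TESTING EMPIRICAL PROBABILITIES

We have yet to supply the admissibility test used in Theorem 2.8. As Apostolico and Bejerano (2000) point out, $\tilde P$ is not monotone: a word may meet the threshold while one of its suffixes fails it. We cannot inspect all suffixes in compressed time, and plain binary search does not apply. The remedy is that long, frequent words are periodic.

**Fact 4.1.** *Let $P>0$. If $\chi_u\ge2$, $\tilde P(u)\ge P$ and $|u|>4/P$, then $u$ has a period smaller than $2/P$.*

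**Proof.** The starting positions of $u$ span at most $n-|u|$. Two of them are therefore at distance at most

$$\frac{n-|u|}{\chi_u-1}\le\frac{2(n-|u|)}{\chi_u}<\frac2P.$$

This distance is less than $|u|$, so it is a period of $u$. ■

**Theorem 4.2.** *Given the structures of Fact 2.2 and an occurrence of a nonempty word $u$ with $\chi_u\ge2$, one can decide in $\tilde O(1)$ time whether $u$ is admissible.*

**Proof.** Put $\mu=|u|$ and $P=P_{min}$. Check first that $\mu\le L$. If $P=0$, nothing more is needed. Otherwise, let $E_\ell$ be the set of end positions in $x$ of the length-$\ell$ suffix of $u$, and let $f(\ell)=|E_\ell|$. The function $f$ is nonincreasing, and each of its values costs $\tilde O(1)$ time. We must check that

$$f(\ell)\ge\lceil P(n-\ell+1)\rceil\qquad(1\le\ell\le\mu).\tag{4}$$

Call a range of at most $4/P$ consecutive lengths *short*. On a short range, the right side of (4) takes at most five values. It suffices to check the largest length for each value, so a short range needs $O(1)$ evaluations of $f$. This settles the case $\mu\le4/P$.

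Assume $\mu>4/P$, and check (4) at $\ell=\mu$. If it holds, Fact 4.1 shows that the smallest period $p$ of $u$ satisfies $p<2/P<\mu/2$. Fact 2.2(ii) returns $p$.

For $p\le\ell\le\mu-p$, a position $j$ lies in $E_{\ell+p}$ exactly when both $j$ and $j-p$ lie in $E_\ell$. Divide $E_\ell$ into maximal chains $j,j+p,j+2p,\ldots$. Then $E_{\ell+p}$ is $E_\ell$ without the first member of each chain, so

$$D(\ell)=f(\ell)-f(\ell+p)$$

is the number of chains. Since $E_{\ell+p}\subseteq E_{\ell+1}\subseteq E_\ell$, the set $E_{\ell+1}$ arises from $E_\ell$ by deleting the first members of some chains. This cannot increase the number of chains. Hence $D$ is nonincreasing on $[p,\mu-p]$.

Put $g(\ell)=f(\ell)+P\ell$, so that (4) is equivalent to $g(\ell)\ge P(n+1)$. The difference

$$g(\ell+p)-g(\ell)=Pp-D(\ell)$$

is nondecreasing on $[p,\mu-p]$. Find by binary search the first $\ell^*$ in this range at which it is nonnegative, taking $\ell^*=\mu-p+1$ if there is none.

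Let $\ell\in[p,\mu]$. If $\ell<\ell^*$, replacing $\ell$ by $\ell+p$ lowers $g$. If $\ell\ge\ell^*+p$, replacing $\ell$ by $\ell-p$ does not raise $g$. So the minimum of $g$ on $[p,\mu]$ is attained in $[\ell^*,\ell^*+p-1]$. It therefore suffices to check (4) on this range and on $[1,p]$, and both are short. ■

## 5. FINAL REMARKS

Compressed learning also helps when the training string is given explicitly. If $x$ is packed into $O(n/\log n)$ words, its parse can be computed in $O(n/\log n)+\tilde O(\rho')$ time (Kempa, 2019). By (2) and Theorem 2.8, the automaton is then learned in time

$$O(n/\log n)+\tilde O(z(1+\log_r n)).$$

For fixed $r$, this is proportional to the time needed to read the input whenever $n/z$ exceeds a suitable power of $\log n$.

The following family shows how much can be gained over explicit trees, and how little more could be gained on the same strings. It adapts the use of geometrically growing gaps in the lower bounds of Kociumaka *et al.* (2023).

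**Theorem 5.1.** *Let $J\ge1$ and $1\le d\le2^J$ be integers, and let $n=16d^22^J$. Take $L=n$, $P_{min}=1/n$, $r=2$, $\alpha=1$ and $\gamma_{min}=1/4$. There is a family of binary strings of length $n$ with the following properties.*

*(i) Each string has $\delta=O(d)$ and $\rho=O(d\log n)$, so that $\mathcal A$ takes $O(d\log^{1+\varepsilon}n)$ words.*

*(ii) Each string has $\Omega(n)$ maximal repeats, and its PST has $\Omega(n)$ nodes.*

*(iii) Any representation that determines the PST predictions needs $\Omega(d\log n)$ words for some string of the family.*

**Proof.** For each $j=1,\ldots,J$, choose $d$ distinct integers in $(d2^j,d2^{j+1}]$. List all of them as $\nu_1<\cdots<\nu_{dJ}$, and let

$$x=0^{\nu_1}1\,0^{\nu_2}1\cdots0^{\nu_{dJ}}1\,0^N1,$$

with $N$ chosen to make the length $n$. The symbols outside $0^N$ number at most $5d^22^J$. Hence $N\ge n/2$ and $N\ge\nu_{dJ}+2$.

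(i) The array $B$ has only $dJ+2$ symbols other than 0, so $\rho=O(dJ)$. At most $\ell+1$ words of length $\ell$ contain fewer than two 1s. Any other substring of length $\ell$ contains $10^\nu1$ for some $\nu\le\ell$. If $\nu=N$, then $n\le2\ell$. Otherwise the substring starts within the prefix formed by the blocks $0^{\nu_i}1$ with $\nu_i\le\ell$. By a geometric sum, this prefix has length at most $8d\ell$. Thus $d_\ell=O(d\ell)$.

(ii) Every $0^\ell$ with $1\le\ell<N$ is preceded by both letters and followed by both letters, so it is a maximal repeat. Every substring of $x$ is admissible. Since $\tilde P(1|0^N)=1$ and $\tilde P(1|0^{N-1})=1/2$, the word $0^N$ is selected. All its suffixes therefore lie in $\mathcal T$.

(iii) For $1\le\ell<N$, the context of the history $0^\ell$ is $0^\ell$. The prediction (1) then determines $\chi_{0^{\ell+1}}/\chi_{0^\ell}$. Together with $\chi_{0^N}=1$, these ratios determine every $\chi_{0^\ell}$; the value $N$ itself is the first $\ell$ at which the unsmoothed probability of 0 vanishes. The difference $\chi_{0^\ell}-\chi_{0^{\ell+1}}$ is the number of blocks with at least $\ell$ zeros, so the predictions determine $x$. The family has

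$$\prod_{j=1}^J\binom{d2^j}{d}\ge2^{dJ^2/2}$$

members, and $J=\Theta(\log n)$. Some member therefore requires $\Omega(d\log^2n)$ bits. ■

For $d=1$, any structure with a node for each word of $\mathcal T$, or for each maximal repeat, has $\Omega(n)$ nodes on these strings. The automaton $\mathcal A$ takes $O(\log^{1+\varepsilon}n)$ words and is learned from the parse in polylogarithmic time.

The results are asymptotic. The polylogarithmic factors in the learning time, inherited mainly from Fact 2.2, are large, and no implementation is reported. Three questions remain open: whether the factor $\log^\varepsilon n$ can be removed while keeping real-time prediction, whether compressed learning can be made independent of $r$ as $r$ approaches 1, and whether the same bounds hold for unbounded alphabets.

## REFERENCES

Apostolico, A., and Bejerano, G. 2000. Optimal amnesic probabilistic automata or how to learn and classify proteins in linear time and space. *J. Comp. Biol.* 7, 381–393.

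Avnery, O. 2026. Efficient Lempel-Ziv prediction with the run-length BWT. arXiv:2611.01874.

Bannai, H., Gagie, T., and I, T. 2020. Refining the r-index. *Theoretical Computer Science* 812, 96–108.

Bejerano, G., and Yona, G. 1999. Modeling protein families using probabilistic suffix trees. *Proceedings of RECOMB 1999*, 15–24.

Bender, M.A., and Farach-Colton, M. 2000. The LCA problem revisited. *Proceedings of LATIN 2000*, 88–94.

Boucher, C., Gagie, T., I, T., Köppl, D., Langmead, B., Manzini, G., Navarro, G., Pacheco, A., and Rossi, M. 2021. PHONI: Streamed matching statistics with multi-genome references. *Proceedings of DCC 2021*. arXiv:2011.05610.

Cunial, F., Alanko, J., and Belazzougui, D. 2019. A framework for space-efficient variable-order Markov models. *Bioinformatics* 35, 4607–4616.

Ferragina, P., and Manzini, G. 2005. Indexing compressed text. *Journal of the ACM* 52, 552–581.

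Gagie, T., Navarro, G., and Prezza, N. 2020. Fully functional suffix trees and optimal text searching in BWT-runs bounded space. *Journal of the ACM* 67, article 2.

Gawrychowski, P. 2011. Pattern matching in Lempel-Ziv compressed strings: Fast, simple, and deterministic. *Proceedings of ESA 2011*. arXiv:1104.4203.

Gustafsson, J., Norberg, P., Qvick-Wester, J.R., and Schliep, A. 2021. Fast parallel construction of variable-length Markov chains. *BMC Bioinformatics* 22, article 487.

Kempa, D. 2019. Optimal construction of compressed indexes for highly repetitive texts. *Proceedings of SODA 2019*. arXiv:1712.04886.

Kempa, D., and Kociumaka, T. 2020. Resolution of the Burrows-Wheeler transform conjecture. *Proceedings of FOCS 2020*. Statement numbers refer to arXiv:1910.10631.

Kempa, D., and Kociumaka, T. 2023. Collapsing the hierarchy of compressed data structures: Suffix arrays in optimal compressed space. *Proceedings of FOCS 2023*. Statement numbers refer to arXiv:2308.03635.

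Kempa, D., and Prezza, N. 2018. At the roots of dictionary compression: String attractors. *Proceedings of STOC 2018*, 827–840.

Kociumaka, T., Navarro, G., and Prezza, N. 2023. Toward a definitive compressibility measure for repetitive sequences. *IEEE Trans. Inform. Theory* 69, 2074–2092.

Kosoy, V. 2026. Stringological sequence prediction I: Efficient algorithms for predicting highly repetitive sequences. arXiv:2603.26852.

Lin, J., Adjeroh, D., and Jiang, B.-H. 2012. Probabilistic suffix array: Efficient modeling and prediction of protein families. *Bioinformatics* 28, 1314–1323.

McCreight, E.M. 1976. A space-economical suffix tree construction algorithm. *Journal of the ACM* 23, 262–272.

Nishimoto, T., and Tabei, Y. 2021. Optimal-time queries on BWT-runs compressed indexes. *Proceedings of ICALP 2021*. arXiv:2006.05104.

Rodeh, M., Pratt, V.R., and Even, S. 1981. Linear algorithm for data compression via string matching. *Journal of the ACM* 28, 16–24.

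Ron, D., Singer, Y., and Tishby, N. 1996. The power of amnesia: Learning probabilistic automata with variable memory length. *Machine Learning* 25, 117–149.

Rytter, W. 2003. Application of Lempel–Ziv factorization to the approximation of grammar-based compression. *Theoretical Computer Science* 302, 211–222.

Schulz, M.H., Weese, D., Rausch, T., Döring, A., Reinert, K., and Vingron, M. 2008. Fast and adaptive variable order Markov chain construction. *Proceedings of WABI 2008*, 306–317.

Shareghi, E., Petri, M., Haffari, G., and Cohn, T. 2016. Fast, small and exact: Infinite-order language modelling with compressed suffix trees. *Transactions of the ACL* 4, 477–490.
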